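\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Exact Tail Exponents of the EL and ETEL Estimators\\
in a Normal Moment Condition Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Schennach (2005, 2007) proved that exponentially tilted empirical likelihood
(ETEL) has the same $O(n^{-2})$ variance as empirical likelihood (EL). It
therefore shares the higher-order efficiency that Newey and Smith (2004)
established for EL. This manuscript determines how far the equivalence and
the efficiency extend into the tails of the two estimators.

We use a correctly specified normal model, with one unknown mean and a fixed
number of known means. For each estimator we find the exact asymptotics of
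$\ln P(\sqrt n\,|\hat\theta-\theta^*|>t)$, for every $t\to\infty$ with
$t=O(\sqrt n)$. On this logarithmic scale, EL has the efficient normal tail
up to $t\approx3.06\,n^{1/4}$, and ETEL has it up to
$t=n^{1/4}\sqrt{\ln n}$. The two exponents separate at the first of these
points, with ETEL strictly better, and merge again at
$t=2^{-7/4}n^{1/4}(\ln n)^{3/2}$. For fixed $\varepsilon>0$ both estimators
satisfy
\[
P(|\hat\theta-\theta^*|>\varepsilon)
=\exp\left\{-\left(3\cdot2^{-1/3}+o(1)\right)(n\varepsilon)^{2/3}\right\}.
\]
So neither is exponentially consistent, although continuously updated GMM
(CU) is. We also prove that exponential consistency fails in general
overidentified models with compact parameter space, provided the moment
function takes large values in every direction with probability that is not
too small. Overidentified linear instrumental variables regression with
normal data is one such model.

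The closest earlier results are those of Otsu (2011a,b). He gives sufficient
conditions under which GMM and generalized empirical likelihood estimators
have exponentially small error probabilities, and he derives their
first-order moderate deviations under regularity conditions. The results
below locate the point at which such behavior ends for EL and ETEL with
normal data, and give the exponents beyond it. Kitamura (2001) and Kitamura,
Santos and Shaikh (2012) study the large deviation optimality of EL
\emph{tests}, and its limits, uniformly over classes of distributions. Here
the object is the point estimator at a single distribution.

That EL can put a large weight on an extreme observation is known for
misspecified models; see Schennach (2007, Section 2.3) and Ghosh, Chaudhuri
and Gangopadhyay (2023). A competition between a normal deviation and one
large observation is familiar from sums with stretched exponential tails
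(Nagaev, 1969). In our case the data are normal and the weights create the
heavier tail. Our main tool for ETEL is the auxiliary parameter $\kappa$ of
Schennach (2005), who showed that it imitates the EL multiplier in a local
expansion. We use it on samples where that expansion is no longer valid.

\section{Definitions}

\subsection{The estimators}

The observations $x_1,\ldots,x_n$ are i.i.d.\ and $E[g(x_i,\theta^*)]=0$.
Weights are normalized to have mean one:
\[
W(\theta)=\Big\{u\in(0,\infty)^n:\ \sum_iu_i=n,\
\sum_iu_ig(x_i,\theta)=0\Big\},\qquad L(u)=-\sum_i\ln u_i .
\]
If $W(\theta)$ is nonempty, it has exactly one element $u(\theta)$ for which
$\ln u_i(\theta)$ is an affine function of $g(x_i,\theta)$. These are the
exponential tilting (ET) weights. The EL, ETEL and ET estimators minimize
over $\theta\in\Theta$ the criteria
\[
L^{EL}(\theta)=\inf_{u\in W(\theta)}L(u),\quad
L^{ETEL}(\theta)=L(u(\theta)),\quad
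L^{ET}(\theta)=\sum_iu_i(\theta)\ln u_i(\theta),
\]
which are set to $+\infty$ when $W(\theta)$ is empty. Any measurable choice
of minimizer is allowed, and the estimator is arbitrary when there is none.

\subsection{The normal model}

Fix $r\ge1$, let $y_i\in\mathbb R$ and $z_i\in\mathbb R^r$, and let
\begin{equation}\label{model}
x_i=\begin{bmatrix}y_i\\z_i\end{bmatrix}\sim N(0,\mathrm{Id}),\qquad
g(x_i,\theta)=\begin{bmatrix}y_i-\theta\\z_i\end{bmatrix},\qquad
\Theta=\mathbb R,\qquad\theta^*=0 .
\end{equation}
Every overidentified model $g(x,\theta)=x-\mu-a\theta$ with scalar $\theta$,
known $\mu$ and $a\ne0$, and nonsingular normal $x$ reduces to
(\ref{model}). The reduction is a linear transformation of $g$ and an affine
change of $\theta$, and the estimators are invariant under both.

\subsection{Other definitions and conventions}

We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ is bounded away
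from $0$ and $\infty$. Let
\[
B=\tfrac12\sqrt n\ln n,\qquad\tau=\sqrt n\,t/B^{3/2},\qquad
C_0=3\cdot2^{-1/3},
\]
\[
\Phi(\tau)=\min\left\{\tfrac12(s+d)^2+\tfrac12y^2:\
s,d,y\ge0,\ sdy\ge\tau,\ dy\ge1\right\}.
\]
The two exponents are
\begin{eqnarray}
J^{EL}(t)&=&\min\left\{\frac{t^2}2,\ \min_{k\ge0}
\left[\frac{nt^2}{2(n+k^2)}+k+\sqrt{n+k^2}\right]\right\},\label{JEL}\\
J^{ETEL}(t)&=&\min\left\{\frac{t^2}2,\ B\,\Phi(\tau)\right\}.\nonumber
\end{eqnarray}

We have $1\le\Phi(\tau)\le\frac12(1+\tau)^2+\frac12$, and
$\Phi(\tau)\le\Phi(a\tau)\le a^2\Phi(\tau)$ for $a\ge1$. So $\Phi$ is
continuous and $\Phi(0)=1$. The arithmetic--geometric mean inequality gives
\[
\tfrac12(s+d)^2+\tfrac12y^2\ge sd+sd+\tfrac12y^2\ge C_0(sdy)^{2/3},
\]
with equality only when $s=d=y/\sqrt2$. Hence
\begin{equation}\label{Phi}
\Phi(\tau)\ge C_0\tau^{2/3},\quad
\text{with equality if and only if }\tau\ge2^{-1/4}.
\end{equation}
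If $t\to\infty$ and $t=O(\sqrt n)$, both exponents tend to infinity and are
$O(n^{2/3})$.

\section{Tail exponents}

Let $P^{EL}(t)=P(\sqrt n\,|\hat\theta^{EL}-\theta^*|>t)$, and similarly for
ETEL and CU.

\begin{theorem}\label{main}
In model (\ref{model}), if $t=t_n\to\infty$ and $t=O(\sqrt n)$, then
\[
-\ln P^{EL}(t)\sim J^{EL}(t),\qquad-\ln P^{ETEL}(t)\sim J^{ETEL}(t).
\]
\end{theorem}

Let $c_*=\frac12(9+\sqrt{17})^{1/2}(4+\sqrt{17})^{1/4}\approx3.06$, and
define
\[
t_1=c_*n^{1/4},\qquad t_2=n^{1/4}(\ln n)^{1/2},\qquad
t_3=2^{-7/4}n^{1/4}(\ln n)^{3/2}.
\]

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{main}:
\begin{enumerate}
\item[(i)] $-\ln P^{EL}(t)\sim t^2/2$ if and only if $\limsup t/t_1\le1$.
For ETEL the same statement holds with $t_2$ in place of $t_1$.
\item[(ii)] The ratio $\ln P^{ETEL}(t)/\ln P^{EL}(t)$ tends to $1$ if
$\limsup t/t_1\le1$ or $\liminf t/t_3\ge1$. Its lower limit exceeds $1$ if
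$\liminf t/t_1>1$ and $\limsup t/t_3<1$. It tends to infinity if
$t/t_1\to\infty$ and $t/t_3\to0$.
\item[(iii)] For fixed $\varepsilon>0$, both estimators satisfy
$-\ln P(|\hat\theta-\theta^*|>\varepsilon)\sim C_0(n\varepsilon)^{2/3}$.
\end{enumerate}
\end{corollary}

\begin{proof}
With $t=\omega n^{1/4}$ and $k=\sqrt n\sinh\psi$,
\[
\frac{J^{EL}(t)}{t^2/2}=\min\Big\{1,\ \min_{\psi\ge0}
\big[(\cosh\psi)^{-2}+2e^\psi/\omega^2\big]\Big\}.
\]
This is continuous and nonincreasing in $\omega$. It equals $1$ exactly when
$\omega^2\le\min_{\psi>0}2e^\psi\coth^2\psi$. The last minimum is attained at
$\sinh2\psi=4$ and equals $c_*^2$. If $\omega\to\infty$, the substitution
$k=(\sqrt n\,t)^{2/3}q$ gives
\[
J^{EL}(t)\sim(\sqrt n\,t)^{2/3}\min_{q>0}\left[\frac1{2q^2}+2q\right]
=C_0(\sqrt n\,t)^{2/3}=C_0B\tau^{2/3}=o(t^2).
\]
Since $t_2^2/2=B$, and $t=t_3$ corresponds to $\tau=2^{-1/4}$, the remaining
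claims follow from $\Phi(0)=1$, the continuity of $\Phi$ and (\ref{Phi}).
\end{proof}

For comparison, CU in model (\ref{model}) is the intercept of the least
squares regression of $y_i$ on $z_i$. Given the $z_i$, it is normal with mean
zero and variance $(1+\bar z'S^{-1}\bar z)/n$, where $\bar z$ and $S$ are the
sample mean and covariance of the $z_i$. For each $\delta>0$, the event
$\bar z'S^{-1}\bar z>\delta$ has exponentially small probability. Hence
$-\ln P^{CU}(t)\sim t^2/2$ whenever $t\to\infty$ and $t=o(\sqrt n)$, and
errors of fixed size have exponentially small probability.

The failure of exponential consistency requires neither normality nor
linearity.

\begin{assumption}\label{ass}
(a) $\Theta$ is compact, $\dim g>\dim\theta$, $g(x,\cdot)$ is continuous, and
$E[\sup_\theta|g(x_i,\theta)|]<\infty$.

(b) The only zero of $m(\theta)=E[g(x_i,\theta)]$ is an interior point
$\theta^*$, at which $m$ has a derivative $G$ of full column rank.

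(c) For every unit vector $\nu$ and every $\gamma>0$ there is $a<\infty$ such
that, for all large $M$,
\[
P\Big(\sup_{\theta\in\Theta}\big|M^{-1}g(x_i,\theta)-\nu\big|\le\gamma\Big)
\ge\exp(-M^a).
\]
\end{assumption}

\begin{theorem}\label{general}
Under Assumption \ref{ass} there is $\varepsilon>0$ with the following
property. For each of the EL, ETEL and ET criteria, the probability that its
infimum over $\{|\theta-\theta^*|\le\varepsilon\}$ strictly exceeds its
infimum over $\Theta$ is $e^{-o(n)}$.
\end{theorem}

For example, let $g=z(y-w'\theta)$, where $(y,w',z')'$ is nonsingular normal,
$\dim z>\dim w$, $E[zw']$ has full column rank, and $\theta^*$ is interior to
a compact $\Theta$. Condition (c) follows by taking $z$ near $\nu$, $|w|\le1$
and $y\in[M,M+1]$. In this model two-stage least squares is exponentially
consistent by Cram\'er's theorem, because it is a smooth function of sample
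second moments.

\section{Reduction to deterministic samples}\label{secred}

Sections \ref{secred}--\ref{secETEL} concern model (\ref{model}). Let
$N=N_n\to\infty$ with $N=O(n^{2/3})$. We separate the large observations from
the rest by defining
\[
I=\{i:|x_i|>\ln n\},\qquad
\begin{bmatrix}A\\V\end{bmatrix}=n^{-1/2}\sum_{i\notin I}
\begin{bmatrix}y_i\\z_i\end{bmatrix},\qquad v=|V|,
\]
\[
Y=\Big(\sum_{i\in I}y_i^2\Big)^{1/2},\qquad
\mathcal E=\frac12\Big(A^2+v^2+\sum_{i\in I}|x_i|^2\Big).
\]
A deterministic sequence of samples, with sizes $n\to\infty$, is called
\emph{regular} if $\mathcal E=O(N)$ and
$n^{-1}\sum_ix_ix_i'\to\mathrm{Id}$. Order symbols applied to functions of
the sample refer to such a sequence. We pass to subsequences freely.

Let $X_i=(1,x_i')'$. A regular sequence satisfies
\begin{equation}\label{reg}
\#I\le\sum_{i\in I}|X_i|=o(N),\qquad
n^{-1}\sum_{i\notin I}X_iX_i'\to\mathrm{Id}.
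\end{equation}
In particular, $n^{-1/2}\sum_ix_i=(A,V')'+o(\sqrt N)$.

\begin{lemma}\label{prob}
(i) $P(\mathcal E>N)\le e^{-(1-o(1))N}$, and
\[
P\Big(\Big\|n^{-1}\sum_ix_ix_i'-\mathrm{Id}\Big\|>n^{-1/8}\Big)
\le Ce^{-cn^{3/4}}
\]
for some constants $C,c>0$.

(ii) Let $\xi,\zeta\in\mathbb R^{r+1}$ be nonrandom and $O(\sqrt N)$. There
are events of probability at least
$\exp\{-\frac12|\xi|^2-\frac12|\zeta|^2-o(N)\}$ on which
\[
|x_1-\zeta|\le1,\qquad(A,V')'=\xi+O(1),\qquad I\subset\{1\}.
\]
Every sequence of samples taken from these events is regular.
\end{lemma}

\begin{proof}
(i) Fix $a\in(0,1)$ and let $p_n=E[e^{a|x_1|^2/2}1(|x_1|>\ln n)]$, so that
$np_n\to0$. For every vector $w$,
\[
E\exp\left\{w'x_1\,1(|x_1|\le\ln n)+\tfrac a2|x_1|^2\,1(|x_1|>\ln n)\right\}
\le e^{|w|^2/2}(1+p_n).
\]
Take the product over the $n$ observations, put $w=\sqrt{a/n}\,\eta$, and
average over an independent standard normal vector $\eta$. This gives
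\[
E[e^{a\mathcal E}]\le(1+p_n)^n(1-a)^{-(r+1)/2}=O(1).
\]
Markov's inequality and $a\uparrow1$ prove the first bound. The second is
Bernstein's inequality for subexponential variables, applied to each entry.

(ii) The vectors $x_1$ and $(n-1)^{-1/2}\sum_{i\ge2}x_i$ are independent and
standard normal. Require them to be within distance $1$ of $\zeta$ and $\xi$.
They are independent of the deviations of $x_2,\ldots,x_n$ from their mean.
Require these deviations to have norms at most $\frac12\ln n$, and second
moment matrix within $n^{-1/8}$ of the identity. This last requirement has
probability tending to one.
\end{proof}

By part (i), the upper bound
$P(\sqrt n|\hat\theta|>t)\le e^{-(1-o(1))N}$ follows from the statement
\begin{equation}\label{goal}
\text{every regular sequence with }\sqrt n\,|\hat\theta|>t
\text{ has }\mathcal E\ge(1-o(1))N .
\end{equation}
Part (ii) will give the lower bounds.

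\section{Expansion of the weights}

\subsection{Tilted weights}

Call $u$ \emph{tilted} if $\sum_iu_i=n$, $\sum_iu_iz_i=0$ and
\[
u_i=e^{a_i},\qquad a_i=\lambda'X_i=\lambda_0+\lambda_1y_i+\lambda_2'z_i .
\]
These are the ET weights at $\theta=n^{-1}\sum_iu_iy_i$, so ETEL minimizes
$L$ over tilted weights. Write
\[
\ell=(\ell_0,\ell_1,\ell_2')'=\sqrt n\,\lambda,\qquad K=\sum_{i\in I}u_i .
\]
Since $\sum_iu_i=n$, we have $L(u)=\sum_i\varphi(a_i)$, where
$\varphi(a)=e^a-1-a\ge0$.

\begin{lemma}\label{tilt}
Along a regular sequence:

(i) Tilted weights with $L(u)=O(N)$ have $\ell=O(\sqrt N)$. Tilted weights
with $\ell=O(\sqrt N)$ satisfy $\max_{i\notin I}|u_i-1|\to0$ and
\begin{eqnarray}
L(u)&=&\tfrac12|\ell|^2+K+o(N),\label{Lexp}\\
n^{-1/2}\sum_{i\notin I}u_ix_i&=&
\begin{bmatrix}A+\ell_1\\V+\ell_2\end{bmatrix}+o(\sqrt N).\label{mexp}
\end{eqnarray}

(ii) For large $n$ there are tilted weights with $L(u)\le\frac12v^2+o(N)$.
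\end{lemma}

\begin{proof}
Let $\eta=(\ln n)^{-2}$. By (\ref{reg}), uniformly over $|\lambda|\le\eta$,
\begin{equation}\label{bulk}
\max_{i\notin I}|a_i|\to0,\qquad
\sum_{i\notin I}a_i^2=(1+o(1))|\ell|^2 .
\end{equation}

(i) The convex function $\lambda\mapsto\sum_{i\notin I}\varphi(a_i)$ vanishes
at the origin and equals $(\frac12+o(1))n\eta^2$ on $|\lambda|=\eta$. Since
$N=o(n\eta^2)$, the bound $L(u)=O(N)$ forces $|\lambda|<\eta$. Then
$\ell=O(\sqrt N)$ by (\ref{bulk}). For such $\ell$, (\ref{reg}) gives
$\sum_{i\in I}\varphi(a_i)=K+o(N)$. Expanding the terms with $i\notin I$
gives (\ref{Lexp}) and (\ref{mexp}).

(ii) If a unit vector $e$ had $e'z_i\le0$ for all $i$, then
$\sum_{i\notin I}(e'z_i)^2\le v\sqrt n\ln n=o(n)$, contrary to (\ref{reg}).
So the origin is interior to the convex hull of the $z_i$, and tilted weights
with $\lambda_1=0$ exist. They satisfy
\begin{equation}\label{base}
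\sum_ia_i(e^{a_i}-1)=-\lambda_2'\sum_iz_i\le|\ell|\,(v+o(\sqrt N)).
\end{equation}
The quantity $a(e^{\rho a}-1)$ is nonnegative and nondecreasing in
$\rho\ge0$. If $|\lambda|\ge\eta$, take $\rho=\eta/|\lambda|$. By
(\ref{bulk}), the left side of (\ref{base}) is then at least
$(1-o(1))|\ell|\sqrt n\,\eta$, which is impossible. So $|\lambda|<\eta$, and
(\ref{bulk}) and (\ref{base}) give $\ell=O(\sqrt N)$.

Now $\varphi(a)=a(e^a-1)-(ae^a-e^a+1)$. The last bracket is nonnegative, and
is asymptotic to $a^2/2$ as $a\to0$. Hence
$L(u)\le|\ell|v-\frac12|\ell|^2+o(N)\le\frac12v^2+o(N)$.
\end{proof}

\subsection{Moment conditions shared by ETEL and EL}

Identity (\ref{id}) below is the form that Schennach's (2005) moment
conditions for $\kappa$ and $\theta$ take in model (\ref{model}). We include
its derivation.

\begin{lemma}\label{common}
Along a regular sequence, both estimators exist for large $n$. Let $u$ be the
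weights at either estimator. There is $\kappa\in\mathbb R^r$ such that, with
$h_i=\kappa'z_i$,
\begin{equation}\label{id}
\sum_i(u_i-1)f(x_i)=\sum_iu_ih_if(x_i)\quad\text{for every affine }f.
\end{equation}
Let $\sigma=\sqrt n\,|\kappa|$ and $Q=\sum_{i\in I}u_ih_i^2$. Then
$\sigma=O(\sqrt N)$, $Q=O(N)$, $\max_{i\notin I}|u_i-1|\to0$, and
\begin{eqnarray}
(1+o(1))\sigma^2+Q&=&-\sqrt n\,\kappa'V+o(\sigma\sqrt N)
\ \le\ \sigma\,(v+o(\sqrt N)),\label{sQ}\\
\sqrt n\,\hat\theta&=&A+n^{-1/2}\sum_{i\in I}u_ih_iy_i+o(\sqrt N).\label{rep}
\end{eqnarray}
For EL, $u_ih_i=u_i-1$ for every $i$. For ETEL,
\begin{equation}\label{opt}
|\ell|^2+2K\le v^2+o(N).
\end{equation}
\end{lemma}

\begin{proof}
The EL weights minimize $L$ subject to $\sum_iu_i=n$ and $\sum_iu_iz_i=0$.
These constraints are feasible by Lemma \ref{tilt}(ii). So
$u_i=(1-\kappa'z_i)^{-1}$ for some $\kappa$, and (\ref{id}) holds term by
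term. To bound $\kappa$ we follow Owen (1990). We have
$\sum_iu_ih_i^2=-\kappa'\sum_iz_i$, and $u_i\ge(1+|\kappa|\ln n)^{-1}$ for
$i\notin I$. Hence $|\kappa|/(1+|\kappa|\ln n)=O(\sqrt{N/n})$. It follows
that $\kappa=O(\sqrt{N/n})$ and $\max_{i\notin I}|u_i-1|\to0$.

For ETEL, note that the $x_i$ span $\mathbb R^{r+1}$ affinely. So $W(\theta)$
is nonempty exactly when $(\theta,0')'$ is interior to their convex hull.
These $\theta$ form a nonempty bounded open interval, on which $u(\theta)$ is
smooth. At its ends some weight tends to zero, so the criterion tends to
infinity. An interior minimizer therefore exists.

At the minimizer let $\dot a_i=d\ln u_i(\theta)/d\theta$, which is an affine
function of $x_i$. Differentiating the constraints and the criterion gives
\[
\sum_iu_i\dot a_i=0,\quad\sum_iu_i\dot a_iz_i=0,\quad
\sum_iu_i\dot a_iy_i=n,\quad\sum_i\dot a_i=0 .
\]
By the first three equations, $1$, the components of $z$, and $\dot a$ span
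the affine functions. Define $\kappa$ by
$\sum_iu_iz_iz_i'\kappa=-\sum_iz_i$. Then (\ref{id}) holds for each of these
spanning functions. Lemma \ref{tilt} gives (\ref{opt}) and
$\max_{i\notin I}|u_i-1|\to0$.

For both estimators we now have
$n^{-1}\sum_{i\notin I}u_ix_ix_i'\to\mathrm{Id}$. Taking $f=\kappa'z$ in
(\ref{id}) gives (\ref{sQ}), and hence the orders of $\sigma$ and $Q$. Taking
$f=y$ gives (\ref{rep}).
\end{proof}

Suppose that $t\to\infty$ and $t^2=O(n^{2/3})$. Apply Lemma \ref{prob}(ii)
with $N=t^2/2$, $\zeta=0$ and $\xi=((1+\delta)t,0')'$. Then $I$ is empty, and
(\ref{rep}) gives $\sqrt n\,\hat\theta\sim(1+\delta)t$. Letting
$\delta\downarrow0$, we obtain for both estimators
\begin{equation}\label{gauss}
P(\sqrt n\,|\hat\theta|>t)\ge\exp\{-(1+o(1))t^2/2\}.
\end{equation}

\section{Calculation of the EL exponent}\label{secEL}

In this section $N=J^{EL}(t)$, so that $\sqrt N\le t$.

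\subsection{Proof that $-\ln P^{EL}\ge(1-o(1))J^{EL}$}

We verify (\ref{goal}). Let $k=(\sum_{i\in I}(u_i-1)^2)^{1/2}$. By
(\ref{rep}) and the Cauchy--Schwarz inequality,
\[
A^2+Y^2\ge(1-o(1))\frac{nt^2}{n+k^2}.
\]
If $k=o(\sqrt n)$, this already gives $\mathcal E\ge(1-o(1))t^2/2$.

Otherwise we may assume that $k/\sqrt n$ is bounded away from zero. Since
$\#I=o(n)$, some $j\in I$ has $u_j\to\infty$. Then $h_j=1-1/u_j\to1$, so
$|z_j|\ge(1-o(1))\sqrt n/\sigma$. The inequality $|u-1|\le(u-1)^2/u+1$ gives
$k\le Q+\sqrt{\#I}$, so $Q\ge(1-o(1))k$. By (\ref{sQ}),
\[
v+o(\sqrt N)\ge(1-o(1))(\sigma+k/\sigma).
\]
Therefore
\begin{eqnarray*}
2\mathcal E&\ge&A^2+Y^2+v^2+|z_j|^2\\
&\ge&(1-o(1))\left[\frac{nt^2}{n+k^2}+2k+\sigma^2
+\frac{n+k^2}{\sigma^2}\right]-o(N).
\end{eqnarray*}
The last two terms in the bracket sum to at least $2\sqrt{n+k^2}$. So the
bracket is at least $2N$, which proves (\ref{goal}).

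\subsection{Proof that $-\ln P^{EL}\le(1+o(1))J^{EL}$}

Now let $k$ attain the inner minimum in (\ref{JEL}). If $N=t^2/2$ or
$k=o(\sqrt n)$, then $N\sim t^2/2$ and (\ref{gauss}) suffices. So assume that
$N$ is the inner minimum and that $k/\sqrt n$ is bounded away from zero. The
first-order condition for $k$ gives
\[
1\le\frac{nt^2k}{(n+k^2)^2}\le2,
\]
and hence $k\asymp N$. Fix $\delta>0$ and a unit vector $e\in\mathbb R^r$,
and put
\[
s=(n+k^2)^{1/4},\qquad\alpha=\frac{(1+\delta)nt}{n+k^2},\qquad
y=\frac{\alpha k}{\sqrt n}.
\]
Then $s\asymp y\asymp\sqrt N$. Apply Lemma \ref{prob}(ii) with
\[
\xi=\begin{bmatrix}\alpha\\-(s+k/s)e\end{bmatrix},\qquad
\zeta=\begin{bmatrix}y\\(\sqrt n/s)e\end{bmatrix}.
\]
Substitution shows that $\frac12(|\xi|^2+|\zeta|^2)\le(1+\delta)^2N$.

On the resulting events $I=\{1\}$, and $u_1=O(N)$ because $Q=O(N)$. Using
$u_i=1+u_ih_i$ for $i\ge2$, the constraint $\sum_iu_iz_i=0$ becomes
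\[
\sqrt n\,\kappa=\left(s+\frac{k-u_1}s\right)e+o(\sqrt N).
\]
Inserting this into $1-1/u_1=\kappa'z_1$ gives $u_1-k=s^2/u_1+o(N)$. Thus
$u_1\ge k-o(N)$, and the same equation then gives $u_1\sim k$. By
(\ref{rep}),
\[
\sqrt n\,\hat\theta\sim\alpha(1+k^2/n)=(1+\delta)t .
\]
Hence $P^{EL}(t)\ge\exp\{-((1+\delta)^2+o(1))N\}$ for every $\delta>0$.

\section{Calculation of the ETEL exponent}\label{secETEL}

\subsection{Proof that $-\ln P^{ETEL}\ge(1-o(1))J^{ETEL}$}

We verify (\ref{goal}) with $N=J^{ETEL}(t)$. We may assume that $\tau$ either
tends to zero or is bounded away from zero.

\subsubsection{The case $\tau\to0$}

Here $N\sim\min\{t^2/2,B\}$. Suppose first that $u_i\le\sqrt n/(\ln n)^2$ for
all $i\in I$. Since $Q=O(B)$,
\[
\Big|\sum_{i\in I}u_ih_iy_i\Big|
\le\left(\frac{Q\sqrt n}{(\ln n)^2}\right)^{1/2}Y=o(\sqrt{nN}).
\]
Then (\ref{rep}) gives $\mathcal E\ge A^2/2\ge(1-o(1))t^2/2$.

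Otherwise some $j\in I$ has $a_j\ge(\frac12-o(1))\ln n$, so that
$|\ell|\,|x_j|\ge(1-o(1))B$. By (\ref{opt}),
\[
\mathcal E\ge\tfrac12(v^2+|x_j|^2)\ge|\ell|\,|x_j|-o(N)\ge(1-o(1))B .
\]

\subsubsection{The case $\liminf\tau>0$}

For large $n$ we now have $N=B\Phi(\tau)\ge B$. Moreover
$\sqrt n\,t\asymp N^{3/2}$ and $\sqrt{nN}=o(N^{3/2})$. Let $k$ be the sum of
those weights that exceed $N/\ln n$. Their indices all belong to $I$. We
derive four inequalities.

\emph{Size of the error.} The other indices in $I$ contribute at most
$(KN/\ln n)^{1/2}Y=o(N^{3/2})$ to $|\sum_iu_iy_i|$. By (\ref{mexp}), the
indices outside $I$ contribute $O(\sqrt{nN})$. So
\begin{equation}\label{one}
\sqrt n\,t<n|\hat\theta|\le kY+o(N^{3/2}).
\end{equation}
In particular $k\asymp K\asymp N$ and $Y\asymp\sqrt N$.

\emph{Size of the tilt.} Let $D=\sum_i(u_i-1)a_i$. Its terms are nonnegative,
so
\begin{equation}\label{D}
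D\ge(1-o(1))\,k\ln N .
\end{equation}
By the constraints,
\[
D=\lambda_1\Big(n\hat\theta-\sum_iy_i\Big)-\lambda_2'\sum_iz_i
=\lambda_1n\hat\theta+O(N).
\]
Combining this with (\ref{one}), (\ref{D}) and $N\ge\sqrt n$ gives
\begin{equation}\label{two}
|\ell_1|\,Y\ge(1-o(1))\sqrt n\ln N\ge(1-o(1))B .
\end{equation}

\emph{Stationarity.} Since $a_i$ is affine in $x_i$, identity (\ref{id})
gives $D=\sum_iu_ih_ia_i$. The terms with $i\notin I$ sum to $O(N)$, by the
Cauchy--Schwarz inequality. For all real $a$,
\[
e^aa^2\le(1+\max\{a,0\})\,(e^a-1)a,
\]
as follows from $e^{|a|}-1\ge|a|$. Hence
$\sum_{i\in I}u_ia_i^2\le(1+\ln K)D$, and
\[
D\le O(N)+\{Q\,(1+\ln K)\,D\}^{1/2}.
\]
As $D/N\to\infty$, this implies $D\le(1+o(1))Q\ln N$. By (\ref{D}) we
conclude that $k\le Q+o(N)$. Then (\ref{sQ}) yields
\begin{equation}\label{three}
\sigma^2+k\le\sigma v+o(N).
\end{equation}

\emph{Global optimality.} Use $\sum_iu_ih_i=0$ together with (\ref{mexp}),
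(\ref{sQ}) and $2h_i\le1+h_i^2$. This gives
\[
\sqrt n\,\kappa'\ell_2=\sigma^2+Q-\sum_{i\in I}u_ih_i+o(N)
\ge\sigma^2+\tfrac12(Q-K)+o(N).
\]
Therefore
$|\ell_2|^2\ge2\sqrt n\,\kappa'\ell_2-\sigma^2\ge\sigma^2+Q-K+o(N)$. Insert
this into (\ref{opt}) and use $Q+K\ge2k-o(N)$ to obtain
\begin{equation}\label{four}
\ell_1^2+\sigma^2+2k\le v^2+o(N).
\end{equation}

To combine the four inequalities, pass to a subsequence along which
\[
(\sigma,v,Y,|\ell_1|)/\sqrt N\to(\bar\sigma,\bar v,\bar Y,\bar\ell),\qquad
k/N\to\bar k .
\]
Both $\bar k$ and $\bar Y$ are positive. By (\ref{three}), the polynomial
$q^2-\bar vq+\bar k$ has real roots $s,d$ with $0<s\le\bar\sigma\le d$. They
satisfy $s+d=\bar v$ and $sd=\bar k$. By (\ref{four}),
\[
\bar\ell^{\,2}\le(s+d)^2-s^2-2sd=d^2 .
\]
Fix $\delta>0$. By (\ref{one}) and (\ref{two}), the triple
$(1+\delta)\sqrt{N/B}\,(s,d,\bar Y)$ satisfies the constraints in the
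definition of $\Phi(\tau)$ for large $n$. Hence
\[
N=B\Phi(\tau)\le\tfrac12(1+\delta)^2N(\bar v^2+\bar Y^2).
\]
Since $\mathcal E\ge\frac12(v^2+Y^2)$ and $\delta$ is arbitrary,
(\ref{goal}) follows.

\subsection{Proof that $-\ln P^{ETEL}\le(1+o(1))J^{ETEL}$}

When $J^{ETEL}(t)=t^2/2$, we use (\ref{gauss}). It remains to prove that
$P^{ETEL}(t)\ge e^{-(1+o(1))N}$ with $N=B\Phi(\tau)$. If $\tau\to0$, we may
increase $t$ until $\tau$ equals a small constant, because this lowers the
probability and $\Phi$ is continuous at zero. So assume $\liminf\tau>0$.

\subsubsection{Construction of the sample}

Fix $\delta>0$, and let $(s,d,y)$ be $(1+\delta)\sqrt B$ times a minimizer in
the definition of $\Phi(\tau)$. Each coordinate is $O(\sqrt N)$, and
$sdy\ge(1+\delta)^3\sqrt n\,t\asymp N^{3/2}$. So
$s\asymp d\asymp y\asymp\sqrt N$. Put $b=\sqrt n\,(\ln N)/y$. Then
\begin{equation}\label{gap}
\limsup b/d<1 .
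\end{equation}
Indeed, if $N\le\sqrt n(\ln n)^2$, then $by\sim B$ while
$dy\ge(1+\delta)^2B$. Otherwise $by=o(N)$.

Apply Lemma \ref{prob}(ii) with a unit vector $e\in\mathbb R^r$ and
\[
\xi=\begin{bmatrix}0\\-(s+d)e\end{bmatrix},\qquad
\zeta=\begin{bmatrix}y\\(\sqrt n/s)e\end{bmatrix}.
\]
Because $n/s^2=o(N)$, the resulting events have probability at least
$\exp\{-((1+\delta)^2+o(1))N\}$. On them $I=\{1\}$.

\subsubsection{Calculation of the global minimizer}

Consider any tilted weights with $L(u)=O(N)$. By Lemma \ref{tilt} and the
constraint $\sum_iu_iz_i=0$, they satisfy $u_1=O(N)$ and
$\ell_2=(s+d-u_1/s)e+o(\sqrt N)$. So (\ref{Lexp}) becomes
\[
L(u)=\tfrac12s^2+sd+\tfrac12\Delta(u)+o(N),\qquad
\Delta(u)=\ell_0^2+\ell_1^2+(d-u_1/s)^2 .
\]
Also $\lambda_0+\lambda_2'z_1=O(1)$, and therefore
\begin{equation}\label{active}
u_1\ge N/\ln n\quad\text{implies}\quad\ell_1\sim b .
\end{equation}

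We first exhibit tilted weights with $\Delta(u)=b^2+o(N)$. Fix
$\lambda_1=(\ln(sd)-1)/y_1$, so that $\ell_1\sim b=O(\sqrt N)$. Consider
$\sum_i\exp(\lambda'X_i)-n\lambda_0$ as a convex function of
$(\ell_0,\ell_2)$. Its stationary points give tilted weights. Uniformly on
balls of radius $O(\sqrt N)$, it equals a constant plus
\[
\tfrac12\ell_0^2+\tfrac12|\ell_2|^2-(s+d)\,e'\ell_2
+sd\exp(e'\ell_2/s-1)+o(N).
\]
The explicit part has Hessian at least the identity, and its gradient
vanishes at $(0,se)$. By convexity, the exact function has a minimizer within
$o(\sqrt N)$ of that point. The corresponding weights have $u_1\sim sd$,
$L(u)=O(N)$ and $\Delta(u)=b^2+o(N)$.

It follows that the weights at every ETEL estimate satisfy
$\Delta(u)\le b^2+o(N)$. If they had $u_1<N/\ln n$, then
$\Delta(u)\ge d^2-o(N)$, which contradicts (\ref{gap}). So (\ref{active})
applies and gives $(d-u_1/s)^2=o(N)$, that is, $u_1\sim sd$. Finally, by
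(\ref{mexp}),
\[
n\hat\theta=u_1y_1+O(\sqrt{nN})\sim sdy\ge(1+\delta)^3\sqrt n\,t .
\]
Letting $\delta\downarrow0$ completes the proof of Theorem \ref{main}.

\section{Proof that exponential consistency fails under Assumption
\ref{ass}}\label{secgen}

We make $x_2,\ldots,x_n$ resemble a bounded sample from a slightly
misspecified model. We then place $x_1$ so that a large weight on it repairs
the moment conditions at a distant point $\theta_1$, but not near $\theta^*$.

\subsection{Construction of a nearby distribution}

Choose a unit vector $e$ with $e'G=0$. If $e'm$ vanishes on $\Theta$, take
any $\theta_1\ne\theta^*$. Otherwise choose the sign of $e$ and the point
$\theta_1$ so that $e'm(\theta_1)<0$. Let $f(x)=1(e'g(x,\theta^*)>0)$. By
condition (c), $\beta=E[f(x_i)\,e'g(x_i,\theta^*)]>0$.

For $\delta\in(0,1/2)$, let $\mathcal D=\{x:\sup_\theta|g(x,\theta)|\le R\}$.
Take $R$ so large that $P(\mathcal D^c)\le\delta$, that
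$E[1_{\mathcal D^c}\sup_\theta|g|]\le\delta^2$, and that
$E[1_{\mathcal D}\,g(x_i,\theta_1)g(x_i,\theta_1)']$ is nonsingular. The last
requirement can be met by (c). Let
\[
\mu(\theta)=E[(1+\delta f)1_{\mathcal D}\,g(x_i,\theta)].
\]
In this subsection, $C$ and $c$ are positive constants that do not depend on
$\delta$ or $\varepsilon$. We have $\sup_\theta|\mu-m|\le C\delta$. For small
$\delta$ and $\varepsilon$, we also have $|\mu(\theta_1)|\ge c$ and
\[
e'\mu(\theta)\ge e'm(\theta)+\beta\delta/2\qquad
\text{when }|\theta-\theta^*|\le\varepsilon .
\]

We claim that, for a fixed small $\varepsilon$ and all small $\delta$,
\begin{equation}\label{ray}
\mu(\theta)\ne\rho\,\mu(\theta_1)\qquad\text{for all }\rho\ge0
\text{ and }|\theta-\theta^*|\le\varepsilon .
\end{equation}
Suppose that equality holds. Then $\rho\le C(\varepsilon+\delta)$, and
$|\theta-\theta^*|\le C(\rho+\delta)$ because $G$ has full rank. If $e'm$
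vanishes on $\Theta$, we get
$\beta\delta/2\le\rho\,e'\mu(\theta_1)\le C\rho\delta$, which is impossible
for small $\varepsilon$ and $\delta$. In the other case
$e'\mu(\theta_1)\le-c$, and so
\[
\beta\delta/2+c\rho\le-e'm(\theta)\le\omega(\varepsilon)|\theta-\theta^*|
\le C\omega(\varepsilon)(\rho+\delta).
\]
Here $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, because $e'G=0$. This is
again impossible, and (\ref{ray}) is proved.

\subsection{Construction of the sample}

Let $P_\delta$ have density proportional to $(1+\delta f)1_{\mathcal D}$ with
respect to $P$. This density is at most $(1+\delta)/(1-\delta)$. Let
$m_\delta(\theta)$ be the mean of $g$ under $P_\delta$, and let
$\nu=-m_\delta(\theta_1)/|m_\delta(\theta_1)|$. By (\ref{ray}) and
compactness,
\[
c_0=\inf\{|m_\delta(\theta)+\rho\nu|:\ \rho\ge0,\
|\theta-\theta^*|\le\varepsilon\}>0 .
\]
From now on constants may depend on $\delta$, but not on $\gamma\in(0,1/2)$.

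Let $M=(\ln n)^2$ and $\hat m(\theta)=n^{-1}\sum_{i\ge2}g(x_i,\theta)$.
Consider the event on which:
\begin{itemize}
\item $\sup_\theta|M^{-1}g(x_1,\theta)-\nu|\le\gamma$;
\item $x_2,\ldots,x_n\in\mathcal D$ and
$\sup_\theta|\hat m(\theta)-m_\delta(\theta)|\le\gamma$;
\item the least eigenvalue of
$n^{-1}\sum_{i\ge2}g(x_i,\theta_1)g(x_i,\theta_1)'$ is at least half of its
population value under $P_\delta$.
\end{itemize}
Under $P_\delta$, the last two conditions hold with probability tending to
one, by the uniform law of large numbers. So for large $n$ the probability of
the event under $P$ is at least
\begin{equation}\label{cost}
\frac12\exp\{-(\ln n)^{2a}\}\left(\frac{1-\delta}{1+\delta}\right)^n .
\end{equation}

\subsection{Comparison of the criteria at $\theta_1$ and near $\theta^*$}

Let $|\theta-\theta^*|\le\varepsilon$ and $u\in W(\theta)$, and put
$\rho=u_1M/n$. The moment constraint gives $\rho\le2R$ and
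\[
c_0\le|m_\delta(\theta)+\rho\nu|\le(1+2R)\gamma+Rn^{-1}\sum_i|u_i-1| .
\]
By Pinsker's inequality, both $L(u)$ and $\sum_iu_i\ln u_i$ are at least
$(\sum_i|u_i-1|)^2/(2n)$. So for small $\gamma$, all three criteria are at
least $nc_0^2/(8R^2)$ on $\{|\theta-\theta^*|\le\varepsilon\}$.

Next write $g_i=g(x_i,\theta_1)$ and
$F(\lambda)=n^{-1}\sum_i\exp(\lambda'g_i)$. Suppose that $F(\lambda)\le1$.
Then $\lambda'g_1\le\ln n$, so $\lambda'\nu\le\gamma|\lambda|+1/\ln n$ and
\[
\lambda'\hat m(\theta_1)\ge-C(\gamma|\lambda|+1/\ln n).
\]
The eigenvalue condition, the bound $|g_i|\le R$ for $i\ge2$, and the
convexity of $\varphi$ give
\[
n^{-1}\sum_{i\ge2}\varphi(\lambda'g_i)\ge c\min\{|\lambda|^2,|\lambda|\}.
\]
Hence
\[
1\ge F(\lambda)\ge1-n^{-1}-C(\gamma|\lambda|+1/\ln n)
+c\min\{|\lambda|^2,|\lambda|\}.
\]
For small $\gamma$ this forces $|\lambda|\le C\gamma+o(1)$.

Since $F(0)=1$, the function $F$ has a minimizer $\lambda$ that obeys this
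bound. The ET weights at $\theta_1$ are $u_i=\exp(\lambda'g_i)/F(\lambda)$.
For $i\ge2$ they satisfy $\ln u_i\ge-R|\lambda|$. For small $\gamma$ and
large $n$, the first-order condition gives
\[
n^{-1}\exp(\lambda'g_1)|g_1|
=\Big|n^{-1}\sum_{i\ge2}\exp(\lambda'g_i)g_i\Big|
\ge\tfrac12|m_\delta(\theta_1)| .
\]
As $|g_1|\le2M$, it follows that $u_1\ge1$ for large $n$. Therefore
\[
L^{EL}(\theta_1)\le L^{ETEL}(\theta_1)\le nR|\lambda|\le(C\gamma+o(1))n .
\]
The same final bound holds for $L^{ET}(\theta_1)=-n\ln F(\lambda)$, because
$F(\lambda)\ge(1-n^{-1})\exp(-R|\lambda|)$.

Choose $\gamma$ so small that $C\gamma<c_0^2/(8R^2)$. For large $n$, the
event in Theorem \ref{general} then has probability at least (\ref{cost}).
Since $\delta$ can be taken arbitrarily small with $\varepsilon$ fixed, the
theorem follows.

\section{Conclusion}

In the normal model (\ref{model}), with $t\to\infty$ and $t=O(\sqrt n)$, the
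quantity $-\ln P(\sqrt n\,|\hat\theta-\theta^*|>t)$ is asymptotic to the
following expressions (see Sections \ref{secEL} and \ref{secETEL}). Here
$a\ll b$ means $a=o(b)$, and Theorem \ref{main} covers the transitions
between rows.
\[
\begin{array}{lcc}
\text{Range}&\text{EL}&\text{ETEL}\\[2pt]\hline\\[-8pt]
t\le t_1&t^2/2&t^2/2\\[2pt]
t_1\ll t\le t_2&C_0(nt^2)^{1/3}&t^2/2\\[2pt]
t_2\le t\ll t_3&C_0(nt^2)^{1/3}&\frac12\sqrt n\ln n\\[2pt]
t\ge t_3&C_0(nt^2)^{1/3}&C_0(nt^2)^{1/3}
\end{array}
\]

The middle rows show that the equality of the $O(n^{-2})$ variances cannot be
strengthened to an equality of tail exponents. The last row shows that the
higher-order efficiency of the two estimators cannot be strengthened to large
deviation efficiency, or even to exponential consistency. Exponential
consistency also fails in every model that satisfies Assumption \ref{ass}
(see Section \ref{secgen}).

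A stochastic expansion cannot detect these limits. For instance, in model
(\ref{model}), truncate ETEL to the interval $\hat\theta^{CU}\pm n^{-1/2}$.
The result equals ETEL with probability tending to one, so it has the same
stochastic expansion, but it is exponentially consistent.

\section*{References}

\begin{description}
\item Ghosh, S., S. Chaudhuri and U. Gangopadhyay (2023). Maximum likelihood
estimation under constraints: singularities and random critical points.
\emph{IEEE Transactions on Information Theory} 69.
\item Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for
testing moment restrictions. \emph{Econometrica} 69, 1661--1672.
\item Kitamura, Y., A. Santos and A. M. Shaikh (2012). On the asymptotic
optimality of empirical likelihood for testing moment restrictions.
\emph{Econometrica} 80, 413--423.
\item Nagaev, A. V. (1969). Integral limit theorems taking large deviations
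into account when Cram\'er's condition does not hold, I. \emph{Theory of
Probability and Its Applications} 14, 51--64.
\item Newey, W. K. and R. J. Smith (2004). Higher order properties of GMM and
generalized empirical likelihood estimators. \emph{Econometrica} 72,
219--255.
\item Otsu, T. (2011a). Large deviations of generalized method of moments and
empirical likelihood estimators. Cowles Foundation Discussion Paper 1783;
\emph{Econometrics Journal} 14.
\item Otsu, T. (2011b). Moderate deviations of generalized method of moments
and empirical likelihood estimators. Cowles Foundation Discussion Paper 1785;
\emph{Journal of Multivariate Analysis} 102.
\item Owen, A. B. (1990). Empirical likelihood ratio confidence regions.
\emph{Annals of Statistics} 18, 90--120.
\item Schennach, S. M. (2005). Accompanying document to ``Point estimation
with exponentially tilted empirical likelihood.'' arXiv:math/0512181.
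\item Schennach, S. M. (2007). Point estimation with exponentially tilted
empirical likelihood. \emph{Annals of Statistics} 35, 634--672.
\end{description}

\end{document}
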